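\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ksh}{k_{\rm sh}}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Coset Shaping: Third-Order Optimality\\ with Logarithmic Modulation Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coset shaping of binary linear codes is analyzed on the AWGN channel at fixed SNR $P$ and fixed average error probability, with an energy constraint on every codeword. For blocks of $N$ signals and suitably spaced PAM of order $M\ge\pi^{-1}\sqrt{1+2P}\,\ln N$, there is a coset shaping scheme whose message length under maximum-likelihood decoding is within a constant number of bits of the best unrestricted code. The constant $\pi^{-1}\sqrt{1+2P}$ is exact for the ensemble used. For $P\ge1$, no code on equally spaced PAM can lower it below $\pi^{-1}\sqrt{2P}$. With the full minimum-energy encoder, and the decoder of the unshaped code applied to a scaled channel output, the loss is at most logarithmic in the code length. In particular, suitably chosen constructions achieve capacity and have normalized second moment tending to $1/(2\pi e)$, as conjectured by Bocharova, Bollauf, and Kudryashov. The results are existential and give no efficient algorithms.
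\end{abstract}

\section{Introduction}

Uniform PAM signaling wastes up to 1.53 dB on the AWGN channel. Shaping recovers this loss by making the input resemble a Gaussian sequence. One may assign Maxwell--Boltzmann probabilities to the signal points \cite{KP,BSS}, or transmit a low-energy member of a coset, as in trellis shaping \cite{Forney}.

Several structured schemes are known to achieve capacity. Among them are nested lattices \cite{EZ}, lattice Gaussian coding \cite{LB,CDL}, and nested linear codes with typicality encoding \cite{SP}. The finite-length bound of \cite{CDL} approaches the optimal second-order term at high SNR and small error probability.

For unstructured codes much more is known. With $N$ signals, energy at most $NP$ per codeword, unit noise variance, and average error probability $\epsilon$, the largest message length is $L_N+O(1)$ nats, where
\begin{equation}\label{eq:LN}
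L_N=NC-\sqrt{NV}\,Q^{-1}(\epsilon)+\tfrac12\ln N,\qquad C=\tfrac12\ln(1+P),\qquad V=\frac{P(P+2)}{2(1+P)^2}.
\end{equation}
The converse is due to Polyanskiy, Poor, and Verd\'u \cite{PPV}. Achievability is due to Tan and Tomamichel \cite{TT}, who use random points on a real sphere. The first two terms can also be reached with increasingly fine quantization of the input \cite{Hayashi,SMG}.

The capacity of the best $M$-point input approaches $C$ exponentially fast \cite{WV}. Ma, Wu, and Yang \cite{MWY} show that the exponent is of order $M/\sqrt P$ for large $P$, without determining its constant. Polyanskiy and Wu \cite{PW} show that dispersion-achieving codes need a peak-to-average power ratio of order $\ln N$.

Bocharova, Bollauf, and Kudryashov \cite{BBK} introduced \emph{coset shaping}, which uses a binary linear code, a shaping subcode, and $2^m$-PAM. Their Theorem~1 states that, for unspecified large $m$ and length, the scheme comes within $\log_2(2\pi e\,G(\Lambda))+o(1)$ bits per signal of capacity. Here $G(\Lambda)$ is the normalized second moment (NSM) of the region of typical channel outputs. They leave as a conjecture that this penalty vanishes.

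In this paper we remove the penalty and obtain all three terms of \eqref{eq:LN}. Theorem~\ref{th:main} gives coset shaping schemes that carry
\[
L_N-O\big(1+Ne^{-\pi M/\sqrt{1+2P}}\big)
\]
nats, uniformly over all large $M$ and $N$. Thus binary linear codes on $O(\log N)$ equally spaced levels match the spherical codes of \cite{TT} up to a constant. Theorem~\ref{th:conv} shows that the exponent $\pi M/\sqrt{1+2P}$ is exact for our ensemble. It also shows that, for $P\ge1$, no code on equally spaced PAM has an exponent asymptotically better than $\pi M/\sqrt{2P}$.

Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:cs} describes the construction. Achievability and the conjecture are treated in Section~\ref{sec:asy}. The converse bounds are in Section~\ref{sec:bounds}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

The channel is $\bs Y=\bs X+\bs Z$, where $\bs Z$ is standard Gaussian in $\mathbb R^N$. Its transition density is $W(\bs y|\bs x)$. We fix $P>0$ and $\epsilon\in(0,1)$, and put
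\[
t=\frac{P}{1+P},\qquad \kappa=\sqrt{1+2P}.
\]
The centered Gaussian density of variance $v$ is $\varphi_v$, and $q=\varphi_{1+P}$. The standard Gaussian distribution function is $\Phi=1-Q$. A superscript, as in $q^N$, denotes a product distribution, and $z^+=\max(z,0)$.

The letters $K$ and $c$ denote positive constants that may change from line to line. They, and the thresholds $N_0,M_0,\theta_0$ below, depend only on $P$ and $\epsilon$. We always assume $N\ge N_0$. The two \emph{halves} of a vector are its first $N_1=\lfloor N/2\rfloor$ and last $N_2=N-N_1$ coordinates.

We use two classical facts.
\begin{itemize}
\item \emph{Berry--Esseen theorem.} Consider a sum of $N'$ i.i.d.\ variables with variance at least $c$ and third absolute moment at most $K$. Its distribution function is within $K/\sqrt{N'}$ of the Gaussian one with the same mean and variance. In particular, the sum lies in a given interval of length $l$ with probability at most $K(1+l)/\sqrt{N'}$.
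\item \emph{Esseen's inequality} \cite[Lemma 7.17]{TV}. For each $r>0$ there is $K_r$ such that a finitely supported random vector $\bs S\in\mathbb R^2$ lies in a given square of side $2$ with probability at most $K_r\int_{\|\bs\omega\|\le r}|\E e^{{\rm i}\langle\bs\omega,\bs S\rangle}|\,d\bs\omega$.
\end{itemize}

The \emph{energy deficit} of a vector $\bs x$ of length $N'$ is $d(\bs x)=N'P-\|\bs x\|^2$. For an input $\bs x\in\mathbb R^N$ with $d(\bs x)\ge0$, direct computation gives
\begin{equation}\label{eq:dens}
\ln\frac{W(\bs Y|\bs x)}{q^N(\bs Y)}=NC-\frac{d(\bs x)}{2(1+P)}+J,\qquad
J=\frac{2\langle\bs x,\bs Z\rangle-P(\|\bs Z\|^2-N)}{2(1+P)}.
\end{equation}
The variable $J$ has mean zero and variance $NV_{\bs x}=NV-d(\bs x)/(1+P)^2\ge cN$. Rotating $\bs x$ into a constant vector shows that $J$ is distributed as an i.i.d.\ sum, so the Berry--Esseen theorem applies uniformly in $\bs x$. The same holds for the contributions $J_1,J_2$ of the two halves to $J$.

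\subsection{Modulation and Mapping}

Let $M=2^m$ and $n=mN$. The $M$-PAM alphabet with spacing $\Delta$ is
\[
\cX=\{\pm\Delta/2,\ \pm3\Delta/2,\ \dots,\ \pm(M-1)\Delta/2\}.
\]
The mapping $\psi:\F_2^n\to\cX^N$ is any bijection, for example the Gray mapping of \cite{BBK}. The sequences that satisfy the energy constraint form the ball
\[
\cB=\{\bs x\in\cX^N:\|\bs x\|^2\le NP\},\qquad \rho=|\cB|/2^n .
\]
The alphabet differs from the real line in being discrete and in being bounded. We measure both effects by
\begin{equation}\label{eq:theta}
\theta=\min\Big\{t\Omega^2,\ \frac{A^2}{t\kappa^2}\Big\},\qquad \Omega=\frac{2\pi}{\Delta},\qquad A=\frac{M\Delta}{2}.
\end{equation}
Since $A\Omega=\pi M$, we have $\theta\le\pi M/\kappa$, with equality for
\begin{equation}\label{eq:Delta}
\Delta=2\sqrt{\pi t\kappa/M}.
\end{equation}

\section{Coset Shaping}\label{sec:cs}

Following \cite{BBK}, a \emph{shaping construction} consists of a binary linear $[n,\ksh]$ shaping code $\cC_{\rm sh}$, a $k\times n$ matrix $\tilde{\mathsf G}$, and a shift $\bs a\in\F_2^n$. The rows of $\tilde{\mathsf G}$ extend $\cC_{\rm sh}$ to an $[n,k+\ksh]$ code $\cC$. A message $\bs u\in\F_2^k$ is sent as the image of a word in the coset $\bs v\oplus\cC_{\rm sh}$, where $\bs v=\bs u\tilde{\mathsf G}\oplus\bs a$.

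If every coset of $\cC_{\rm sh}$ in $\F_2^n$ is to have an image in $\cB$, then $2^{\ksh}\rho\ge1$ is necessary. We allow $\log_2(2n)$ shaping bits beyond this minimum.

\begin{definition}
A shaping code is \emph{admissible} if $2^{\ksh}\rho\le2n$ and $\psi(\bs v\oplus\cC_{\rm sh})$ meets $\cB$ for every $\bs v\in\F_2^n$.
\end{definition}

Such codes are obtained by the greedy squaring argument for linear covering codes \cite{Cohen}.

\begin{proposition}\label{pr:chain}
If $\cB\neq\varnothing$, there are linear codes $\{\bs0\}=\cC_0\subset\cC_1\subset\dots\subset\cC_{\ksh}=\cC_{\rm sh}$ with $\dim\cC_i=i$ such that $\cC_{\rm sh}$ is admissible. Moreover, the fraction $\beta_i$ of vectors $\bs v$ for which $\psi(\bs v\oplus\cC_i)$ misses $\cB$ satisfies $\beta_i\le\exp(-2^i\rho)$.
\end{proposition}

\begin{proof}
Let $\mathcal U_i$ be the set of these vectors, so that $\beta_0=1-\rho$. Adding a generator $\bs g$ replaces $\mathcal U_i$ by $\mathcal U_i\cap(\mathcal U_i\oplus\bs g)$. The density of this set, averaged over $\bs g$, is $\beta_i^2$. While $\beta_i>0$, choose $\bs g$ with $\beta_{i+1}\le\beta_i^2$. Then $\beta_{i+1}<\beta_i$, so $\bs g\notin\cC_i$. Stop when $\beta_i=0$. If $\ksh\ge1$, then $2^{-n}\le\beta_{\ksh-1}\le\exp(-2^{\ksh-1}\rho)$, which gives $2^{\ksh}\rho\le2n$. For $\ksh=0$ this bound is trivial.
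\end{proof}

We fix such a chain and consider two schemes. Ties are broken by a fixed rule.

\emph{Scheme I} operates as follows.
\begin{enumerate}
\item The encoder finds the least $i=i(\bs v)$ for which $\psi(\bs v\oplus\cC_i)$ meets $\cB$. It sends the sequence of least energy in that set.
\item The decoder makes a maximum-likelihood (ML) decision among the $2^k$ sequences that can be sent.
\end{enumerate}

\emph{Scheme II} operates as follows.
\begin{enumerate}
\item The encoder sends the sequence of least energy in $\psi(\bs v\oplus\cC_{\rm sh})$.
\item The decoder finds the point of $\psi(\cC\oplus\bs a)$ nearest to $\alpha\bs y$ and outputs the message of its coset. The constant $\alpha\approx t$ is specified in Lemma~\ref{le:mb}.
\end{enumerate}

Scheme I corresponds to the setting of \cite[Theorem 1]{BBK}, where any coset member in a prescribed region may be sent. Scheme II has the encoder and the unshaped-code decoder of \cite[Section III]{BBK}, with MMSE scaling added as in \cite{EZ,LB}. In both schemes, every message is sent with energy at most $NP$.

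The transmitted sequence need not be uniform on $\cB$. To control the discrepancy, define the \emph{load} $T=T(\bs v)$ and its scale $T_0$ by
\[
T=\max\{1,2^{i(\bs v)}\rho\},\quad T_0=1\quad\text{(Scheme I)},\qquad T=T_0=2n\quad\text{(Scheme II)}.
\]
From now on $\bs U$ is uniform on $\cB$ and independent of $\bs Z$.

\begin{lemma}\label{le:load}
Let $\bs v$ be uniform on $\F_2^n$, and let $\bs X$ be the encoder output. For all $\lambda\ge1$ and $\bs x\in\cB$,
\begin{equation}\label{eq:load}
\Pr(T\le\lambda,\ \bs X=\bs x)\le\lambda/|\cB|,\qquad \Pr(T>\lambda T_0)\le e^{-\lambda/2}.
\end{equation}
Hence $\E\ln T\le\ln T_0+K$. Moreover, if $\E e^{f(\bs U,\bs Z)}\le e^b$ with $b\ge0$, then
\begin{equation}\label{eq:transfer}
\E f(\bs X,\bs Z)^+\le b+\ln T_0+K .
\end{equation}
\end{lemma}

\begin{proof}
For Scheme II, \eqref{eq:load} follows from $\Pr(\bs X=\bs x)\le2^{\ksh-n}\le2n/|\cB|$. For Scheme I, let $i\ge0$ be the largest integer with $2^i\rho\le\lambda$, and put $\cC_i=\cC_{\rm sh}$ if $i>\ksh$. The first event implies $\bs v\in\psi^{-1}(\bs x)\oplus\cC_i$, which has probability at most $2^{i-n}\le\lambda/|\cB|$. The second event has probability $\beta_i\le e^{-\lambda/2}$.

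For $r\ge0$, split according to whether $T$ exceeds $T_0e^{r/2}$. By \eqref{eq:load} and Markov's inequality,
\[
\Pr\big(f(\bs X,\bs Z)>b+\ln T_0+r\big)\le\exp(-e^{r/2}/2)+T_0e^{r/2}\cdot\frac{e^{-r}}{T_0}.
\]
Integrating over $r$ gives \eqref{eq:transfer}.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asy}

\begin{definition}\label{def:ens}
The \emph{ensemble} of an admissible shaping code is obtained by choosing $\tilde{\mathsf G}$ and $\bs a$ independently and uniformly at random.
\end{definition}

In this ensemble the $2^k$ vectors $\bs u\tilde{\mathsf G}\oplus\bs a$ are uniform and pairwise independent. Our main result is the following.

\begin{theorem}\label{th:main}
For every $P>0$ and $\epsilon\in(0,1)$ there are $K,M_0,N_0$ with the following property. Let $M=2^m\ge M_0$ and $N\ge N_0$. Let the spacing be \eqref{eq:Delta}, and let $\psi$ be arbitrary. Then there are shaping constructions with all transmitted energies at most $NP$ and average error probability at most $\epsilon$ such that
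\begin{align}
k\ln2&\ge L_N-K\big(1+Ne^{-\pi M/\kappa}\big)&&\text{for Scheme I},\label{eq:I}\\
k\ln2&\ge L_N-K\big(\ln n+Ne^{-\pi M/\kappa}\big)&&\text{for Scheme II}.\label{eq:II}
\end{align}
For Scheme I one may take $\bs a=\bs0$.
\end{theorem}

The proof uses three further lemmas. The first compares a Maxwell--Boltzmann input with a Gaussian one. The second counts points of $\cB$, and the third bounds the ensemble error probability. The lower bound in the first lemma is needed only in Section~\ref{sec:bounds}.

\begin{lemma}\label{le:mb}
Let $M$ and $\Delta$ be such that $\theta\ge\theta_0$. There is $s$ with $|s-P|\le e^{-\theta/2}$ for which the distribution $\mu(x)\propto\varphi_s(x)$ on $\cX$ has second moment $P$. Its output density $p=\mu*\varphi_1$ satisfies
\begin{equation}\label{eq:chi}
\int\frac{p^2}{q}\le1+Ke^{-\theta},\qquad 1-\int\sqrt{pq}\ge e^{-\theta-K\sqrt\theta}.
\end{equation}
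The posterior distribution is $\mu(x|y)\propto\varphi_\alpha(x-\alpha y)$, where $\alpha=s/(1+s)$.
\end{lemma}

\begin{proof}
Put $\eta=e^{-\theta/2}$. Asymptotic notation refers to $\theta\to\infty$, which forces $\Delta\to0$ and $A\to\infty$. As in the flatness-factor analysis of \cite{LB}, we use Poisson summation:
\begin{equation}\label{eq:poisson}
\Delta\sum_{x\in\Delta(\mathbb Z+1/2)}\varphi_v(x-u)=1+2\sum_{j\ge1}(-1)^je^{-vj^2\Omega^2/2}\cos(j\Omega u).
\end{equation}

\emph{Choice of $s$.} Let $|s-P|\le\eta$. Use \eqref{eq:poisson} and its derivative in $v$ at $u=0$, $v=s$, and remove the terms with $|x|>A$. This shows that $\zeta=\Delta\sum_{\cX}\varphi_s(x)$ and $\Delta\sum_{\cX}x^2\varphi_s(x)$ equal $1$ and $s$, respectively, up to
\[
O\big(\Omega^2e^{-s\Omega^2/2}+A^2e^{-A^2/(2s)}\big).
\]
This error is $o(\eta)$, because \eqref{eq:theta} gives $P\Omega^2\ge(1+P)\theta$ and $A^2/P\ge(1+t)\theta$. By continuity, some $s=P+o(\eta)$ gives second moment exactly $P$. Also $\zeta=1+o(\eta)$ and $\alpha=t+o(\eta)$.

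The identity $\varphi_s(x)\varphi_1(y-x)=\varphi_{1+s}(y)\varphi_\alpha(x-\alpha y)$ gives the posterior. It also gives
\[
\frac{p(y)}{q(y)}=r(y)\big(1+F_1(\alpha y)-F_2(\alpha y)\big),\qquad r(y)=\frac{\varphi_{1+s}(y)}{\zeta q(y)}=e^{o(\eta)(1+y^2)}.
\]
Here $1+F_1$ is the right side of \eqref{eq:poisson} with $v=\alpha$, and $F_2$ is the part of the left side with $|x|>A$. We have
\begin{equation}\label{eq:F}
|F_1(u)|\le K\eta,\qquad 0\le F_2(u)\le K\exp\Big(-\frac{((A-|u|)^+)^2}{2\alpha}\Big).
\end{equation}
The second bound uses $(x-u)^2\ge(|x|-A)^2+(A-|u|)^2$ for $|u|\le A<|x|$.

\emph{Upper bound.} The norm of $r-1$ in $L^2(q)$ is $o(\eta)$. The function $r^2q$ is $1+o(1)$ times a centered Gaussian density of variance $1+P+o(\eta)$. Under that density, $S=\alpha Y$ has variance $w=tP+o(\eta)$. Therefore
\[
\E F_2(S)^2\le K\big(2\,\E e^{-(A-S)^2/\alpha}+\Pr(|S|>A)\big)\le Ke^{-A^2/(\alpha+2w)}\le K\eta^2,
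\]
since $\alpha+2w=t\kappa^2+o(\eta)$. By the triangle inequality, $p/q-1$ has norm at most $K\eta$ in $L^2(q)$. This is the first part of \eqref{eq:chi}.

\emph{Lower bound.} We use $1-\int\sqrt{pq}=\frac12\int q\,(\sqrt{p/q}-1)^2$. Suppose first that $\theta=t\Omega^2$. For $y\in[0,1]$, \eqref{eq:F} gives $F_2(\alpha y)=o(\eta)$, because $A^2/t\ge\kappa^2\theta$ and $\kappa>1$. Hence $p/q=1-2\eta\cos(\Omega\alpha y)+o(\eta)$ on $[0,1]$, and this interval contributes at least $c\eta^2$.

Suppose now that $\theta=A^2/(t\kappa^2)$. Define $y_0$ by $\alpha y_0=A-A/\kappa^2=2PA/\kappa^2$, and let $y\in[y_0,y_0+1]$. Keeping only the grid points in $(A,A+1)$ in $F_2$, we find
\[
F_2(\alpha y)\ge e^{-\theta/(2\kappa^2)-K\sqrt\theta},\qquad q(y)\ge e^{-2P\theta/\kappa^2-K\sqrt\theta}.
\]
On this interval $r-1$ and $F_1$ are $O(\theta\eta)=o(F_2)$, so $p/q\le1-F_2/2$. The interval thus contributes at least $e^{-(1+2P)\theta/\kappa^2-K\sqrt\theta}=e^{-\theta-K\sqrt\theta}$.
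\end{proof}

The moments of $\mu$ and $\mu(\cdot|y)$ are ratios of Riemann sums of Gaussian integrals. As $\theta\to\infty$ they converge to the moments of $\mathcal N(0,P)$ and $\mathcal N(ty,t)$, uniformly for $y\in[1,2]$. After increasing $\theta_0$, we may therefore assume that their sixth moments are at most $K$ and that $\operatorname{Var}_\mu(X^2)\ge c$. We may also assume that, for $y\in[1,2]$, the covariance matrix of $(X^2,yX)$ under $\mu(\cdot|y)$ has both eigenvalues at least $c$.

Every $\bs x\in\cB$ has at least $N/2$ coordinates with $x_i^2\le2P$. Each of them gives an output in $[1,2]$ with probability at least $c$. By Hoeffding's inequality there is $c_0>0$ such that, for every input in $\cB$, at least $c_0N$ outputs lie in $[1,2]$ with probability at least $1-e^{-cN}$. We call such output sequences \emph{regular}. Let $H$ be the entropy of $\mu$.

\begin{lemma}\label{le:count}
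For $\theta\ge\theta_0$ the following statements hold.
\begin{enumerate}
\item[(i)] $|\cB|\ge c\,e^{NH}/\sqrt N$.
\item[(ii)] $\E e^{d(\bs U)/(4s)}\le K$, and the distribution of half $h$ of $\bs U$ is pointwise at most $K\mu^{N_h}$, for $h=1,2$.
\item[(iii)] For every regular $\bs y$ and every $w>0$,
\[
\Pr\big(W(\bs y|\bs U)\ge w\big)\le\frac{K\,p^N(\bs y)}{w\sqrt N}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\mu$ has second moment $P$, every $\bs x\in\cX^{N'}$ satisfies
\begin{equation}\label{eq:mu}
\mu^{N'}(\bs x)=e^{-N'H+d(\bs x)/(2s)} .
\end{equation}

(i) By the Berry--Esseen theorem, $\mu^N(0\le d\le l)\ge1/\sqrt N$ for a sufficiently large constant $l$. Each sequence in this event lies in $\cB$ and has mass at most $Ke^{-NH}$.

(ii) Let $N'\ge N/3$ and $r\in\mathbb R$. Each unit interval of values of $d$ has $\mu^{N'}$-probability at most $K/\sqrt N$. Using \eqref{eq:mu} and summing a geometric series, we get
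\begin{equation}\label{eq:cnt}
|\{\bs x\in\cX^{N'}:d(\bs x)\ge r\}|\le Ke^{N'H-r/(2s)}/\sqrt N .
\end{equation}
With (i), this gives $\Pr(d(\bs U)\ge r)\le Ke^{-r/(2s)}$, and the first claim follows. A first half $\bs x_1$ is completed to a point of $\cB$ by exactly those $\bs x_2$ with $d(\bs x_2)\ge-d(\bs x_1)$. By \eqref{eq:cnt} and (i), its probability is at most $Ke^{-N_1H+d(\bs x_1)/(2s)}=K\mu^{N_1}(\bs x_1)$. The second half is treated in the same way.

(iii) Let $\bs X'$ have independent coordinates with distributions $\mu(\cdot|y_i)$. Write $d'=d(\bs X')$ and $W'=W(\bs y|\bs X')$. Bayes' rule and \eqref{eq:mu} give
\begin{equation}\label{eq:bayes}
|\{\bs x\in\cB:W(\bs y|\bs x)\ge w\}|=\frac{e^{NH}p^N(\bs y)}{w}\ \E\Big[e^{-d'/(2s)}\,\frac{w}{W'}\,\mathbf 1\{d'\ge0,\ W'\ge w\}\Big].
\end{equation}
Let $y_i\in[1,2]$. By Taylor's formula and the moment bounds above, the characteristic function of $((X_i')^2,y_iX_i')$ has modulus at most $e^{-c\|\bs\omega\|^2}$ on a disc of fixed radius about the origin. Since $\bs y$ is regular, the characteristic function of $\bs S=(\|\bs X'\|^2,\langle\bs y,\bs X'\rangle)$ has modulus at most $e^{-cN\|\bs\omega\|^2}$ there. By Esseen's inequality, $\bs S$ lies in any given square of side $2$ with probability at most $K/N$.

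Now $\ln W'$ equals $\langle\bs y,\bs X'\rangle-\|\bs X'\|^2/2$ plus a function of $\bs y$. Hence $(d',\ln(W'/w))$ lies in each unit square $[j,j+1)\times[j',j'+1)$ with probability at most $K/N$. The expectation in \eqref{eq:bayes} is therefore at most $(K/N)\sum_{j,j'\ge0}e^{-j/(2s)-j'}\le K/N$. Divide by $|\cB|$ and use (i).
\end{proof}

The next step is a random-coding union bound \cite{PPV}. A worst-case bound on the load would cost $\ln n$ nats. We avoid this by penalizing sequences that the encoder finds late, in the spirit of the index-weighted selection rule of \cite{LA}.

\begin{lemma}\label{le:rcu}
For $\theta\ge\theta_0$ and either scheme, the ensemble-average error probability satisfies
\begin{equation}\label{eq:rcu}
\overline{P_{\rm e}}\le e^{-cN}+\E\min\Big\{1,\ \frac{K_0\,2^k\,T^2\,p^N(\bs Y)}{\sqrt N\,W(\bs Y|\bs X)}\Big\}.
\end{equation}
Here $(\bs X,T)$ is as in Lemma~\ref{le:load}, and $K_0$ is a constant.
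\end{lemma}

\begin{proof}
Irregular outputs contribute at most $e^{-cN}$. Condition on the vector $\bs v$ of the transmitted message and on a regular output $\bs y$. The vector of every other message is still uniform.

In Scheme I, the ML decoder is at least as good as the decoder that maximizes the likelihood divided by the squared load. Put $w=W(\bs y|\bs X)/T^2$. A competitor $(\bs X',T')$ with $2^j\le T'<2^{j+1}$ wins or ties only if $W(\bs y|\bs X')\ge4^jw$. By \eqref{eq:load} and Lemma~\ref{le:count}(iii), a given competitor wins or ties with probability at most
\[
\sum_{j\ge0}2^{j+1}\Pr\big(W(\bs y|\bs U)\ge4^jw\big)\le\frac{Kp^N(\bs y)}{w\sqrt N}.
\]
The union bound gives \eqref{eq:rcu}.

In Scheme II, minimizing $\|\bs x-\alpha\bs y\|$ is the same as maximizing the posterior $\mu^N(\bs x|\bs y)$. By \eqref{eq:mu}, the number of sequences whose posterior is at least that of $\bs X$ is at most
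\[
1/\mu^N(\bs X|\bs y)\le e^{NH}p^N(\bs y)/W(\bs y|\bs X).
\]
The other messages account for fewer than $2^{k+\ksh}$ words, each uniform on $\F_2^n$. By Lemma~\ref{le:count}(i) and $T=2n\ge N$,
\[
2^{\ksh-n}e^{NH}\le2n\,e^{NH}/|\cB|\le KT\sqrt N\le KT^2/\sqrt N .
\]
The union bound again gives \eqref{eq:rcu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
With the spacing \eqref{eq:Delta} we have $\theta=\pi M/\kappa\ge\theta_0$. Put
\[
D=1+\ln T_0+Ne^{-\theta},\qquad \tau=k\ln2-NC-\tfrac12\ln N+\ln K_0 .
\]
We must achieve $k\ln2\ge L_N-KD$.

Let $\ell_h$ be the sum of $\ln(p(Y_i)/q(Y_i))$ over half $h$. Let $\xi$ be an independent exponential variable of mean one, so that $\min\{1,e^z\}=\Pr(\xi\ge-z)$. By \eqref{eq:dens}, the bound \eqref{eq:rcu} becomes
\begin{equation}\label{eq:pe}
\overline{P_{\rm e}}\le e^{-cN}+\Pr(J\le\tau+\Xi+\ell_1+\ell_2),\qquad \Xi=\xi+2\ln T+\frac{d(\bs X)}{2(1+P)}\ge0 .
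\end{equation}
If the input were $\bs U$, Lemma~\ref{le:count}(ii) and \eqref{eq:chi} would give
\[
\E e^{\ell_h}\le K\Big(\int p^2/q\Big)^{N_h}\le K\exp(KNe^{-\theta}).
\]
Apply \eqref{eq:transfer} to $\ell_1$, $\ell_2$, and $d/(4s)$. For the actual input $\bs X$ we obtain
\begin{equation}\label{eq:mean}
\E(\Xi+\ell_1^++\ell_2^+)\le KD .
\end{equation}

The variables $J$ and $\ell_h$ are dependent, but each $\ell_h$ involves only half of the noise. The event in \eqref{eq:pe} implies that $J\le\tau$, or that $\tau<J\le\tau+\Xi+2\ell_h^+$ for some $h$. Condition on $\bs X$, $T$, $\xi$, and half $h$ of $\bs Z$. The latter event then confines $J_{3-h}$ to a fixed interval of length $\Xi+2\ell_h^+$. By the Berry--Esseen theorem and \eqref{eq:mean}, its probability is at most $KD/\sqrt N$.

The Berry--Esseen theorem also gives
\[
\Pr(J\le\tau\mid\bs X)\le\Phi\Big(\frac{\tau}{\sqrt{NV_{\bs X}}}\Big)+\frac{K}{\sqrt N}\le\Phi\Big(\frac{\tau}{\sqrt{NV}}\Big)+\frac{Kd(\bs X)}{N}+\frac K{\sqrt N}.
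\]
The last step holds for all $\tau$, because $z\Phi'(z)$ is bounded and $0\le\ln(V/V_{\bs X})\le Kd(\bs X)/N$.

We also need $\dim\cC=k+\ksh$. This fails with probability $P_{\rm r}\le2^{k+\ksh-n}\le2mN2^k/|\cB|$. Since $\max\mu\le K\Delta$, we have $H\ge\frac12\ln M-K$. By Lemma~\ref{le:count}(i), $P_{\rm r}\le e^{-N}$ whenever $M\ge M_0$ and $k\ln2\le N(C+1)$. Both choices of $k$ below satisfy this condition. Altogether, for a constant $K_1$,
\begin{equation}\label{eq:final}
\overline{P_{\rm e}}+P_{\rm r}\le\Phi\big(\tau/\sqrt{NV}\big)+K_1D/\sqrt N .
\end{equation}

If $K_1D/\sqrt N\le\epsilon/2$, take the largest integer $k$ with $\tau\le\sqrt{NV}\,\Phi^{-1}(\epsilon-K_1D/\sqrt N)$. The right side of \eqref{eq:final} is then at most $\epsilon$. Since $\Phi^{-1}$ is Lipschitz on $[\epsilon/2,\epsilon]$, we have $k\ln2\ge L_N-KD$.

Otherwise $\sqrt N\le KD$, and so $\E|J|\le KD$. For $\tau<0$, Markov's inequality and \eqref{eq:mean} bound the probability in \eqref{eq:pe} by $K_2D/|\tau|$. Take the largest integer $k$ with $\tau\le-2K_2D/\epsilon$. Again $\overline{P_{\rm e}}+P_{\rm r}\le\epsilon$ and $k\ln2\ge L_N-KD$.

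If the chosen $k$ is not positive, the claim holds with $k=0$. Otherwise, assign error probability one to the rank-deficient members of the ensemble. The average is still at most $\epsilon<1$, so some full-rank member has error probability at most $\epsilon$. This proves \eqref{eq:I} and \eqref{eq:II}.

Finally, let $\bs a=\bs0$ in Scheme I. The vectors $\bs u\tilde{\mathsf G}$ with $\bs u\ne\bs0$ remain uniform and pairwise independent. Let the auxiliary decoder of Lemma~\ref{le:rcu} ignore the zero message. This adds $2^{-k}$ to \eqref{eq:rcu}. For large $M_0$ and $N_0$ our choices have $k\ge cN$, so the extra term is exponentially small and the argument is unchanged.
\end{proof}

\subsection{Discussion of the Asymptotic Performance}

If $M\ge(\kappa/\pi)\ln N$, the loss in \eqref{eq:I} is bounded. No code carries more than $L_N+K$ nats, by \cite{PPV} or Lemma~\ref{le:conv} below. Scheme I is then within a constant number of bits of every code with real inputs. If $M\ge b(\kappa/\pi)\ln N$ for a fixed $b>1/2$, and $m\le N$, both schemes lose $o(\sqrt N)$ and achieve the optimal dispersion.

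We now turn to the conjecture of \cite{BBK}. Let $\Lambda$ be the union of the balls of radius $\sqrt{N(1+\delta)}$ around the $2^k$ transmitted sequences, with noise margin $\delta=N^{-1/4}$. Its NSM is
\[
G(\Lambda)=\frac{\int_\Lambda\|\bs y\|^2\,d\bs y}{N\vol(\Lambda)^{1+2/N}} .
\]

\begin{corollary}
Let $N\to\infty$ and $m\to\infty$, however slowly, with $m\le N$. There are constructions for Scheme II whose error probability tends to $0$, whose rate tends to $C$, and for which $G(\Lambda)\to1/(2\pi e)$.
\end{corollary}

\begin{proof}
The first two claims follow from \eqref{eq:II} and the converse, by letting $\epsilon$ decrease sufficiently slowly.

For large $N$, with probability at least $1/2$ the decision is correct and $|\|\bs Z\|^2-N|\le N\delta$. On this event the noise density is at most $(2\pi)^{-N/2}e^{-N(1-\delta)/2}$. The decoding regions are disjoint, so
\[
\vol(\Lambda)\ge2^k(2\pi e)^{N/2}e^{-o(N)} .
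\]
Thus $\vol(\Lambda)^{2/N}\ge2\pi e(1+P)-o(1)$. Also, the total volume of the $2^k$ balls is at most $e^{o(N)}\vol(\Lambda)$.

Fix $\gamma>0$. A point $\bs x+\bs z$ in the ball around $\bs x$ has squared norm above $N(1+P+\delta+\gamma)$ only if $\langle\bs x,\bs z\rangle>N\gamma/2$. These points form an exponentially small fraction of each ball, and hence of $\Lambda$. Since $\|\bs y\|^2\le KN$ on $\Lambda$, the mean of $\|\bs y\|^2/N$ over $\Lambda$ is at most $1+P+o(1)$. Therefore $G(\Lambda)\le1/(2\pi e)+o(1)$. The bound $G\ge1/(2\pi e)$ holds for every region, by the maximum-entropy property of the Gaussian distribution.
\end{proof}

\section{Bounds on the Modulation Order}\label{sec:bounds}

We next show that little can be gained in the dependence on $M$. Define
\[
\kappa_0=\begin{cases}\sqrt{2P},&P\ge1,\\ 2\sqrt2\,P/(1+P),&P<1.\end{cases}
\]

\begin{theorem}\label{th:conv}
Fix $P>0$ and $\epsilon\in(0,1)$. Let $N\ge N_0$, and let $M=2^m\ge2$ and $\Delta>0$ be arbitrary.
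\begin{enumerate}
\item[(a)] Every code, linear or not, with $2^k$ codewords in $\cB$ and average error probability at most $\epsilon$ satisfies
\[
k\ln2\le L_N+K\ln N-cNe^{-\pi M/\kappa_0-K\sqrt M}.
\]
\item[(b)] Consider the ensemble of any admissible shaping code, with any encoder that selects a coset member with image in $\cB$, and any decoder. If the ensemble-average error probability is at most $\epsilon$, then
\[
k\ln2\le L_N+K\ln n-cNe^{-\pi M/\kappa-K\sqrt M}.
\]
\end{enumerate}
\end{theorem}

As in \cite{PW}, the idea is that a code loses rate when its output can be distinguished from a Gaussian one. The following form of the meta-converse \cite{PPV} also detects losses much smaller than $\sqrt N$.

\begin{lemma}\label{le:conv}
Consider a possibly random code with $2^k$ codewords of energy at most $NP$ and average error probability at most $\epsilon$. If a fixed set $\cD\subseteq\mathbb R^N$ satisfies $\Pr(\bs Y\notin\cD)\le1/\sqrt N$, then $k\ln2\le L_N+K+\ln q^N(\cD)$.
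\end{lemma}

\begin{proof}
Let $\imath$ be the log-likelihood ratio in \eqref{eq:dens}, and put $\gamma=NC-\sqrt{NV}Q^{-1}(\epsilon)+K_3$. We have $|\sqrt{NV}-\sqrt{NV_{\bs x}}|\le Kd(\bs x)/\sqrt N$. Hence, for $N\ge N_0$,
\[
\gamma-NC+\frac{d(\bs x)}{2(1+P)}\ge-\sqrt{NV_{\bs x}}\,Q^{-1}(\epsilon)+K_3 .
\]
For a large constant $K_3$, the Berry--Esseen theorem gives $\Pr(\imath\le\gamma\mid\bs x)\ge\epsilon+2/\sqrt N$ for every codeword. Since the decoding regions are disjoint,
\[
1/\sqrt N\le\Pr(\text{correct decision},\ \bs Y\in\cD,\ \imath\le\gamma)\le2^{-k}e^\gamma q^N(\cD).
\]
Take logarithms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
(a) Suppose that a function $g$ satisfies
\begin{equation}\label{eq:test}
\E e^{g(x+Z)}\le1\quad\text{for all }x\in\cX,\qquad \int qe^{-g}\le e^{-\beta},
\end{equation}
where $Z$ is standard Gaussian. Put $\cD=\{\bs y:\sum_ig(y_i)\le\frac12\ln N\}$. Markov's inequality gives $\Pr(\bs Y\notin\cD)\le1/\sqrt N$ and $q^N(\cD)\le\sqrt Ne^{-N\beta}$. By Lemma~\ref{le:conv},
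\begin{equation}\label{eq:beta}
k\ln2\le L_N+K\ln N-N\beta .
\end{equation}
We construct two such functions.

\emph{A test for the spacing.} Let $\nu=\max\{t,1/2\}$ and
\[
f(y)=\cos(\nu\Omega y)+e^{-(2\nu-1)\Omega^2/2}\cos((1-\nu)\Omega y),\qquad |f|\le2 .
\]
For $x\in\cX$ the number $\Omega x$ is an odd multiple of $\pi$. Therefore
\[
\E f(x+Z)=e^{-\nu^2\Omega^2/2}\big(\cos(\nu\Omega x)+\cos(\Omega x-\nu\Omega x)\big)=0 .
\]
Under $q$ both terms of $f$ have positive mean. The mean of the second is $\eta=e^{-b_0\Omega^2/2}$, where $b_0=\nu^2+P(1-\nu)^2$. Let $g=\lambda f-2\lambda^2$ with $\lambda=\eta/8$. Hoeffding's lemma gives $\E e^{g(x+Z)}\le1$ and $\int qe^{-g}\le e^{-\lambda\eta+4\lambda^2}$. So \eqref{eq:test} holds with
\begin{equation}\label{eq:b1}
\beta=e^{-b_0\Omega^2}/16 .
\end{equation}

\emph{A test for the peak amplitude.} Let $y_0=(A+4)/t$, $I_1=[y_0,y_0+1)$, and $I_2=I_1+1$. Put $r=e^{-(1-t)y_0-3/2}<1$. For $y\in I_1$ and $x\le A$,
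\[
\frac{q(y+1)}{q(y)}\ge r,\qquad \frac{\varphi_1(y+1-x)}{\varphi_1(y-x)}\le e^{A-y_0}=re^{-5/2}\le\frac r8 .
\]
Define $g$ by $e^g=1+\mathbf 1_{I_2}-(r/8)\mathbf 1_{I_1}$. The second inequality gives $\E e^{g(x+Z)}\le1$. The first gives
\[
\int qe^{-g}\le1-\frac{q(I_2)}2+\frac{r\,q(I_1)}7\le1-\frac{q(I_2)}3 .
\]
Since $y_0+2\le(A+6)/t$ and $t^2(1+P)=tP$, condition \eqref{eq:test} holds with
\begin{equation}\label{eq:b2}
\beta=c\,e^{-(A+6)^2/(2tP)} .
\end{equation}

Now $b_0=t$ for $P\ge1$, and $b_0=(1+P)/4$ for $P<1$. In both cases $\kappa_0^2=2tP/b_0$. The product of $b_0\Omega^2$ and $A^2/(2tP)$ is thus $(\pi M/\kappa_0)^2$, and one of the two is at most $\pi M/\kappa_0$. Substituting the corresponding bound \eqref{eq:b1} or \eqref{eq:b2} into \eqref{eq:beta} proves (a).

(b) If $\theta<\theta_0$, then $\Omega$ or $A$ is bounded by a constant. Then \eqref{eq:beta}, which also holds for random codes, applies with $\beta\ge c$ and proves the claim.

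Let $\theta\ge\theta_0$. For $\bs x\in\cB$, admissibility, Lemma~\ref{le:count}(i), and \eqref{eq:mu} give
\[
\Pr(\bs X=\bs x)\le2^{\ksh-n}\le2n/|\cB|\le K_4n\sqrt N\,\mu^N(\bs x).
\]
So the density of $\bs Y$ is at most $K_4n\sqrt N\,p^N$. Let $\cD$ be the set on which $\sqrt{q^N/p^N}\le K_4nN$. Markov's inequality under $p^N$ gives $\Pr(\bs Y\notin\cD)\le1/\sqrt N$. By \eqref{eq:chi},
\[
q^N(\cD)\le K_4nN\Big(\int\sqrt{pq}\Big)^N\le K_4nN\exp\big(-Ne^{-\theta-K\sqrt\theta}\big).
\]
Lemma~\ref{le:conv} and $\theta\le\pi M/\kappa$ complete the proof.
\end{proof}

The proof of Theorem~\ref{th:main} bounds the same ensemble average as Theorem~\ref{th:conv}(b). Hence, if $M\sim b(\kappa/\pi)\ln N$ with $0<b<1$, the ensemble with the best spacing loses exactly $N^{1-b+o(1)}$ nats. Its threshold is $M\sim(\kappa/2\pi)\ln N$ for the dispersion term and $M\sim(\kappa/\pi)\ln N$ for the third-order term.

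For $P\ge1$ we have $\kappa/\kappa_0\le\sqrt{3/2}$. A bounded loss is achieved with $m^*=\lceil\log_2((\kappa/\pi)\ln N)\rceil$ bits per PAM label. With $m^*-2$ bits or fewer, $M<0.62(\kappa_0/\pi)\ln N$, and every code loses at least $N^{0.38-o(1)}$ nats. For large $N$, coset shaping therefore needs at most one more bit per label than any code on equally spaced PAM.

\begin{example}
The long-code simulations of \cite{BBK} have an SNR limit of $15.96$ dB. At this SNR, $M\ge2.85\ln N$ suffices for coset shaping to have a bounded loss. With $M\le2.82\ln N$, the loss of every code on equally spaced PAM tends to infinity. These statements are asymptotic, since the constants $K$ and $N_0$ have not been evaluated.
\end{example}

\section{Conclusion}

At fixed SNR and error probability, coset shaping with ML decoding attains the optimal message length of the AWGN channel up to a constant, using a logarithmic number of PAM levels. The leading constant in this number is exact for the ensemble considered. For $P\ge1$ it is within a factor $\sqrt{1+1/(2P)}$ of the best possible for codes on equally spaced PAM. We have not determined the exact constant for arbitrary codes, and we have not addressed encoding or decoding complexity.

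\end{document}
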